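# Rank-free iteration bounds for an infeasible full-NT step algorithm with a cone-preserving Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract** Kheirfam's infeasible full Nesterov–Todd (NT) step algorithm for quadratic optimization over a symmetric cone of rank $r$ assumes a positive semidefinite Hessian and uses the barrier update $1/(53r)$. We ask what the same iteration does when the Hessian maps the cone into itself instead. We assume that there are no equality constraints, that the linear term lies in the cone, and that the initial dual slack is large enough. We prove that the iterates follow the central path of the perturbed problems, which may be nonconvex. For $M\ge1$, the barrier parameter is reduced by the factor $\exp(-M)$ in $O(M\min\{r_0,M\}^2)$ steps, where $r_0$ is the largest rank of an irreducible factor of the cone. On the nonnegative orthant, the update $1/400$ works in every dimension. The origin is optimal for these problems, and the useful output is the path itself, which yields matrix and operator scalings. The main tool is a product inequality for cone-preserving maps whose best constant has order $r_0^2$.

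**Keywords** Infeasible interior-point method · Nesterov–Todd step · Euclidean Jordan algebra · Cone-preserving map · Operator scaling

**Mathematics Subject Classification (2020)** 90C51 · 90C33 · 17C20

## 1 Introduction

Let $\mathcal K$ be the cone of squares of a Euclidean Jordan algebra $\mathcal J$ with identity $e$ and rank $r$, and let $r_0$ be the largest rank of a simple ideal of $\mathcal J$. Thus $r_0=1$ for an orthant and $r_0\le2$ for any product of second-order cones. We study the problem

$$\min\ \langle c,x\rangle+\tfrac12\langle x,\mathcal Hx\rangle\quad\text{s.t.}\quad x\in\mathcal K, \tag{P}$$

through its optimality conditions $x\in\mathcal K$, $s=\mathcal Hx+c\in\mathcal K$, $x\circ s=0$. Our standing assumption is

$$\mathcal H(\mathcal K)\subseteq\mathcal K,\qquad c\in\mathcal K. \tag{1}$$

The linear map $\mathcal H$ need not be positive semidefinite. Our main theorem concerns only the complementarity system, so it does not require $\mathcal H$ to be self-adjoint either.

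Roos [16] introduced full-step infeasible interior-point methods for linear optimization and later removed their centering steps [17]. Kheirfam [13] stated the one-step method for convex quadratic symmetric cone optimization (CQSCO), with the barrier update $\theta=1/(53r)$. Feasible full-step methods allow $\theta$ of order $r^{-1/2}$ [20]. A recent infeasible analysis for $P_*(\kappa)$-matrices has $\theta$ of order $1/((1+\kappa)^2r)$ [21]. None of these classes contains (1), as the matrix $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ shows.

Our question comes from the starting condition in [13], which is $\|\rho_p\mathcal He+c\|_F\le\rho_d$. It involves the Hessian only through the vector $\mathcal He$. This vector says little about a positive semidefinite map, but it determines the norm of a cone-preserving map. *Does the algorithm still work if monotonicity of $\mathcal H$ is understood with respect to the order of the cone, and how large may $\theta$ then be?*

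We show that it works, and that $\theta$ can be chosen independently of $r$. To reduce the barrier parameter by a factor $\nu_*$ from the start (3) below, one may take

$$\theta=\frac1{25000\,p^2},\qquad p=\min\{r_0,\lceil\log_4(2/\nu_*)\rceil\},$$

or $\theta=1/400$ on an orthant (Theorem 1). For convex problems no such bound is possible. Dropping either half of (1), or adding one equality constraint, can force $\theta=O(r^{-1/2})$ (Proposition 2).

Under (1) the origin solves (P), so the interest lies in the centers. After normalization they solve $z^{-1}=\mathcal Hz+q$, the Dyson equation of free probability on the imaginary axis [9]. For $q=0$ this is the equation of matrix and operator scaling.

The closest earlier work concerns these scaling problems. Khachiyan and Kalantari [12] scaled positive semidefinite matrices by path following. Vladu [19] obtained $\tilde O(n^{1/3})$ iterations for M-matrices, and Liu, Sidford and Tu [15] have since given a near-optimal parallel method for scaling them. Both classes are convex. Knight and Ruiz [14] applied Newton's method to nonnegative matrices. The second-order methods in [2, 6] solve box-constrained subproblems. For operator scaling, the subproblems in [1] are constrained to a spectral-norm ball, and the iteration bound in [4] grows with a Frobenius-type distance to the solution. Corollary 1 uses one linear system per step, and its bound contains no dimension factor. We count exactly solved linear systems throughout.

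Section 2 fixes notation and introduces two norms. Section 3 describes the path and the algorithm, and Section 4 contains the analysis. Section 5 gives examples that delimit the results, and Section 6 concludes.

## 2 Preliminaries

We use the following facts from [7]. Every $x\in\mathcal J$ has a spectral decomposition $x=\sum_{i=1}^r\lambda_if_i$ in a Jordan frame. We put $\|x\|_\infty=\max_i|\lambda_i|$ and $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. The cone $\mathcal K$ and its interior define the orders $\preceq$ and $\prec$, and inversion reverses both on $\operatorname{int}\mathcal K$. For $x,s\succ0$, the equation $x\circ s=e$ means $s=x^{-1}$.

Let $L(y)x=y\circ x$ and $P(y)=2L(y)^2-L(y^2)$. Then $P(y)\mathcal K\subseteq\mathcal K$ for every $y\in\mathcal J$, and

$$P(y)e=y^2,\qquad P(\alpha e+y)=\alpha^2I+2\alpha L(y)+P(y). \tag{2}$$

For $x,y\succ0$ we have $P(P(y)x)=P(y)P(x)P(y)$, $P(y)^{-1}=P(y^{-1})$ and $(P(y)x)^{-1}=P(y)^{-1}x^{-1}$.

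**Lemma 1** (Lemma 3.2 in [8]) *For $x,s\succ0$, the only $w\succ0$ with $P(w)s=x$ is the NT point $w=P(x^{1/2})\big(P(x^{1/2})s\big)^{-1/2}$.*

**Lemma 2** (Markov's inequality, see [3]) *A real polynomial $\phi$ of degree at most $p$ satisfies $|\phi'(0)|\le(2p^2/l)\max_{[0,l]}|\phi|$ for every $l>0$.*

If a linear map $T$ preserves $\mathcal K$ and $Tv\prec v$ for some $v\succ0$, then its spectral radius is less than one. We call $T$ *substochastic* if it preserves $\mathcal K$ and $Te\prec e$. In that case $D:=I-T$ has the cone-preserving inverse $\sum_{j\ge0}T^j$, and we define the norms

$$\|f\|_*:=\min\{\|D^{-1}h\|_\infty:\ \pm f\preceq h\},\qquad \|a\|_T:=\|Da\|_* .$$

The following properties are immediate.

- If $\pm f\preceq h$, then $\|f\|_*\le\|h\|_*=\|D^{-1}h\|_\infty$.
- We have $\|a\|_\infty\le\|a\|_T$, with equality if $Da\succeq0$. In particular, $\|e\|_T=1$.

## 3 The infeasible algorithm

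The starting point is

$$(x^0,s^0)=(\rho_pe,\rho_de),\qquad \rho_p,\rho_d>0,\qquad 2\|\rho_p\mathcal He+c\|_\infty\le\rho_d . \tag{3}$$

The last inequality is the condition of [13], with the spectral norm and a factor two. Put $\mu^0=\rho_p\rho_d$ and $g=\rho_de-\rho_p\mathcal He-c$. Then $-g$ is the initial dual residual, and $\frac12\rho_de\preceq g\preceq\rho_de$.

### 3.1 The perturbed problems and their centers

For $0<\nu\le1$, the perturbed problem has the linear term $c_\nu=c+\nu g$ and the barrier parameter $\mu=\nu\mu^0$. A center is an interior solution of $s=\mathcal Hx+c_\nu$, $x\circ s=\mu e$. With $q_\nu=c_\nu/\sqrt\mu$, it has the form $\sqrt\mu\,(z,z^{-1})$, where

$$z^{-1}=\mathcal Hz+q \tag{4}$$

and $q=q_\nu$. The next lemma is known for matrices, cf. [9].

**Lemma 3** *For every $q\succ0$, equation (4) has exactly one solution $z\succ0$. The solution $z_\nu$ for $q=q_\nu$ satisfies $z_\nu^{-1}\preceq(1+2/\nu)q_\nu$.*

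*Proof* The map $z\mapsto(\mathcal Hz+q)^{-1}$ sends the order interval $[0,q^{-1}]$ into itself, so Brouwer's theorem gives a solution. For two solutions $z,y$, take the least $t\ge1$ with $t^{-1}z\preceq y\preceq tz$. If $t>1$, then $t^{-1}z^{-1}\prec\mathcal Hy+q\prec tz^{-1}$. Inversion gives $t^{-1}z\prec y\prec tz$, contradicting minimality. Hence $y=z$.

We have $q_\nu\succeq\gamma e$, where $\gamma>0$ and $\gamma^2=\nu\rho_d/(4\rho_p)$. Thus $z_\nu\preceq e/\gamma$. By (3), $\mathcal He\preceq\frac{\rho_d}{2\rho_p}e$, and so $\mathcal Hz_\nu\preceq\frac{\rho_d}{2\rho_p\gamma^2}q_\nu=\frac2\nu q_\nu$. □

### 3.2 One iteration

Let $x,s\succ0$ satisfy $s=\mathcal Hx+c_\nu$, and let $w$ be their NT point. Put $\nu^+=(1-\theta)\nu$ and $\mu^+=(1-\theta)\mu$. Without equality constraints, the search direction of [13] is given by

$$\Delta s-\mathcal H\Delta x=-\theta\nu g,\qquad \Delta x+P(w)\Delta s=\mu^+s^{-1}-x. \tag{5}$$

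The algorithm is shown in Fig. 1.

```
Input: ν* and θ in (0,1); ρp and ρd satisfying (3).
x := ρp e;  s := ρd e;  μ := ρp ρd;  ν := 1;
while ν > ν* do
    solve (5);
    (x, s) := (x + Δx, s + Δs);
    μ := (1 − θ)μ;  ν := (1 − θ)ν;
end
```

**Fig. 1** The full-NT step algorithm

Call a pair $X=(a,b)$ *strict* if $a\succ0$ and $b\succ\mathcal Ha$. For a strict pair with NT point $w$, define $S_q(X)=(a^+,b^+)$ by

$$b^+=\mathcal Ha^++q,\qquad a^++P(w)b^+=a+b^{-1}. \tag{6}$$

This system has a unique solution. Indeed, $P(w)\mathcal H$ preserves $\mathcal K$ and $P(w)\mathcal Ha\prec P(w)b=a$, so $I+P(w)\mathcal H$ is invertible. The full step along (5) is then

$$(x^+,s^+)/\sqrt{\mu^+}=S_{q_{\nu^+}}\big((x,s)/\sqrt{\mu^+}\big). \tag{7}$$

### 3.3 The proximity measure

We regard pairs as elements of the algebra $\mathcal J\times\mathcal J$. It has the identity $E=(e,e)$, the automorphism $\sigma(a,b)=(b,a)$, and the same value of $r_0$ as $\mathcal J$. For the solution $z$ of (4), put $Z=(z,z^{-1})$ and

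$$D_z(a,b)=\big(a-P(z)\mathcal HP(z)b,\ b-\mathcal Ha\big),$$

$$\|X\|_z=\min\{t:\ \pm D_zX\preceq D_zU\text{ and }U\preceq tZ\text{ for some }U\}.$$

For $y\succ0$, consider the change of variables $\Phi(a,b)=(P(y)a,P(y)^{-1}b)$, together with

$$\mathcal H\to P(y)^{-1}\mathcal HP(y)^{-1},\qquad q\to P(y)^{-1}q.$$

By the identities in Section 2, it sends $z$ to $P(y)z$ and $w$ to $P(y)w$. It conjugates $D_z$ and $S_q$ by $\Phi$, and it preserves $\|\cdot\|_z$. We may therefore assume $z=e$ when convenient. In that case

$$D_z=D=I-T,\qquad T(a,b)=(\mathcal Hb,\mathcal Ha),\qquad DE=(q,q). \tag{8}$$

So $T$ is substochastic and $\|\cdot\|_z=\|\cdot\|_T$. The map $\sigma$ commutes with $T$ and is an isometry for both norms of Section 2.

Our proximity measure is

$$\delta(x,s;\nu):=\big\|(x,s)/\sqrt\mu-Z_\nu\big\|_{z_\nu},\qquad Z_\nu=(z_\nu,z_\nu^{-1}).$$

It vanishes at the starting point. Since $\|\cdot\|_\infty\le\|\cdot\|_T$, we have

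$$(1-\delta)Z_\nu\preceq(x,s)/\sqrt\mu\preceq(1+\delta)Z_\nu . \tag{9}$$

The factor $\sqrt r$ in the usual analysis comes from $\|e\|_F=\sqrt r$. Here the center has norm one, and the task is to bound Jordan products in the new norm.

## 4 Analysis

### 4.1 Upper bounds for Jordan products

In this subsection $T$ is any substochastic map on any Euclidean Jordan algebra, and $p\ge1$ is an integer such that

$$p\ge r_0\qquad\text{or}\qquad4^{p+1}\ge\|D^{-1}e\|_\infty. \tag{10}$$

We begin with Jordan-algebraic forms of the inequalities of Kadison [10] and Choi [5]. The map $\Gamma$ below is the carré du champ of Markov chain theory.

**Lemma 4** (i) *For every $a$, we have $\Gamma(a):=2a\circ Da-D(a^2)\succeq0$.*

(ii) *If $a\succeq0$, $t\ge0$ and $R=(e+ta)^{-1}$, then $P(R)Da\preceq D(a\circ R)$.*

*Proof* Write $a=\sum_{i=1}^r\lambda_if_i$ and put $k_i=Tf_i$, $k_0=e-Te$, $\lambda_0=0$. All $k_i$ lie in $\mathcal K$. With sums over $0\le i\le r$, we have $\sum k_i=e$ and $\sum\lambda_ik_i=Ta$. By (2),

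$$0\preceq\sum P(a-\lambda_ie)k_i=a^2-2a\circ Ta+T(a^2)=\Gamma(a).$$

Part (ii) is trivial for $t=0$. For $t>0$, put $\alpha_i=1+t\lambda_i$. Using $P(R)(e+ta)=R$, we obtain

$$0\preceq\sum\alpha_i^{-1}P(e-\alpha_iR)k_i=TR+k_0-2R+P(R)(e+tTa)=D(e-R)-tP(R)Da.$$

Since $e-R=t\,a\circ R$, the claim follows. □

**Lemma 5** *If $0\preceq u\preceq e$ and $h=Du\succeq0$, then $\|P(u)h\|_*\le144p^4$.*

*Proof* Fix $\omega\in\mathcal K$ with $\operatorname{tr}\omega=1$. Then $Q(y)=\langle\omega,D^{-1}P(y)h\rangle$ is a nonnegative quadratic form. Extend it to a Hermitian form $(\cdot,\cdot)_Q$ on the complexification of the algebra, with seminorm $|\cdot|_Q$. The maximum of $Q(u)$ over $\omega$ equals $\|P(u)h\|_*$, so it suffices to show $|u|_Q\le12p^2$.

The rational function $R(t)=(e+tu)^{-1}$ is holomorphic for $|t|<1$, and $R'(0)=-u$. For $t\ge0$, Lemma 4(ii) gives $D^{-1}P(R(t))h\preceq u\circ R(t)\preceq e$. Hence

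$$|R(t)|_Q\le1\qquad(t\ge0). \tag{11}$$

Suppose first that $4^{p+1}\ge\|D^{-1}e\|_\infty$. Since $h\preceq u\preceq e$, every real $y$ satisfies $P(y)h\preceq y^2$, and so $|y|_Q\le2^{p+1}\|y\|_\infty$. The polynomial $R_p(t)=\sum_{j=0}^p(-tu)^j$ satisfies $\|R(t)-R_p(t)\|_\infty\le2^{-p-1}$ on $[0,\frac12]$. Thus $|R_p(t)|_Q\le2$ there. Lemma 2, applied to $t\mapsto(R_p(t),u)_Q$, gives $|u|_Q\le8p^2$.

Now suppose that $p\ge r_0$. Let $R^{(k)}$ be the component of $R$ in the $k$th simple ideal, and let $\lambda_{kj}\in[0,1]$ be the eigenvalues of $u$ in that ideal. There are at most $p$ of them. Distinct ideals are orthogonal for $Q$, because $P(y)$ acts on each ideal separately. Define

$$B_k(\zeta)=\prod_j\frac{1+\mathrm i\zeta\sqrt{\lambda_{kj}}}{1-\mathrm i\zeta\sqrt{\lambda_{kj}}},\qquad G(\zeta)=\sum_kB_k(\zeta)R^{(k)}(\zeta^2).$$

The zeros of $B_k$ cancel the poles of $R^{(k)}(\zeta^2)$ in the upper half-plane. So $G$ is rational and bounded on the closed upper half-plane. On the real axis $|B_k|=1$, and (11) gives $|G|_Q\le1$. The maximum principle, applied to the functions $(G(\zeta),y)_Q$, extends this bound to the half-plane.

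For $|\zeta|=1/(2p)$ we have

$$|B_k(\zeta)|\ge\Big(\frac{2p-1}{2p+1}\Big)^p\ge\frac13 .$$

As $\zeta$ runs over the upper half of this circle, $t=\zeta^2$ covers the circle $|t|=1/(4p^2)$. Therefore $|R(t)|_Q\le3$ on the latter circle, and Cauchy's estimate gives $|u|_Q\le12p^2$. □

**Proposition 1** *Let $\Lambda=250p^2$ with $p$ as in (10), or let $\Lambda=4$ if $r_0=1$. Then, for all $a,b,f$,*

$$\|a\circ f\|_*\le\Lambda\|a\|_T\|f\|_*,\qquad\|a\circ b\|_T\le\Lambda\|a\|_T\|b\|_T. \tag{12}$$

*Proof* Put $m=\Lambda/4$ and assume $\|a\|_T,\|b\|_T,\|f\|_*\le1$. Choose $u_1\preceq e$ with $\pm Da\preceq Du_1$. Choose $h\succeq\pm f$ with $u_2:=D^{-1}h\preceq e$. We claim that

$$\|P(a)h\|_*\le m^2. \tag{13}$$

If $r_0=1$, this follows from $P(a)h\preceq h$. In general, put $u_\pm=(u_1+u_2\pm a)/3$. Then $Du_\pm\succeq h/3$, $0\preceq u_\pm\preceq e$ and $a=\frac32(u_+-u_-)$. The parallelogram law for the quadratic map $P$ gives

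$$P(a)h\preceq\tfrac92\big(P(u_+)+P(u_-)\big)h\preceq\tfrac{27}2\big(P(u_+)Du_++P(u_-)Du_-\big).$$

By Lemma 5, $\|P(a)h\|_*\le27\cdot144p^4\le(62.5p^2)^2$. This proves (13).

For $t>0$, identity (2) yields

$$\pm4t\,a\circ f=\pm\big(P(e+ta)f-P(e-ta)f\big)\preceq2h+2t^2P(a)h.$$

Taking $t=1/m$, we get $\|a\circ f\|_*\le m$.

Consequently $0\preceq D^{-1}\Gamma(a)=2D^{-1}(a\circ Da)-a^2\preceq2me$. Hence $\|\Gamma(a)\|_*\le2m$, and likewise for $b$. The bilinear map associated with $\Gamma$ is

$$\Gamma(a,b)=a\circ Db+b\circ Da-D(a\circ b).$$

Lemma 4(i), applied to $a\mp b$, gives $\pm2\Gamma(a,b)\preceq\Gamma(a)+\Gamma(b)$. Thus $\|\Gamma(a,b)\|_*\le2m$ and $\|D(a\circ b)\|_*\le4m$. □

### 4.2 Upper bound for the proximity after a full step

We return to (4). Call $\Lambda$ *admissible for $q$* in either of the following cases:

- $\Lambda=4$ and $r_0=1$;
- $\Lambda=250p^2$ for an integer $p\ge1$ with $p\ge r_0$ or $z^{-1}\preceq4^{p+1}q$.

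This property is invariant under the changes of variables in Section 3.3. For $z=e$, it implies (12) for the map $T$ in (8).

Assume that $z=e$ and that $\Lambda$ is admissible. Write $|X|=\Lambda\|X\|_T$ and $d(X)=|X-E|$. Then $|X\circ Y|\le|X||Y|$, and $L(X)$ has operator norm at most $|X|$ for both $\|\cdot\|_T$ and $\|\cdot\|_*$. With $d=d(X)$, identity (2) gives, in both operator norms,

$$\|P(X)-I\|\le2d+3d^2. \tag{14}$$

For $d<1$, the binomial series gives $d(X^{\pm1/2})\le(1-d)^{-1/2}-1$. Hence

$$d(X^{\pm1/2})\le0.52d,\qquad\|P(X^{\pm1/2})-I\|\le1.1d\qquad\text{if }d\le\tfrac1{20}. \tag{15}$$

The geometric series gives

$$|X+X^{-1}-2E|\le\frac{d^2}{1-d}\qquad\text{if }d<1. \tag{16}$$

**Lemma 6** *Let $z=e$, $X=(a,b)$ and $f=b-\mathcal Ha$. Then*

$$\|X\|_T\le\|X+\sigma X\|_T+\|(f,f)\|_*.$$

*In particular, the linear map $X\mapsto(a+b,\,b-\mathcal Ha)$ is bijective.*

*Proof* Write $DX=(f_1,f)$. Then $D(X+\sigma X)=(f_1+f,f_1+f)$ and $DX=(f_1+f,0)+(-f,f)$. The norm $\|\cdot\|_*$ does not increase when one component is negated or replaced by zero. This proves the inequality, and the inequality implies injectivity. □

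**Lemma 7** *Let $\Lambda$ be admissible for $q$, and let $X$ be a strict pair with $\alpha:=\Lambda\|X-Z\|_z\le1/45$. Then $\Lambda\|S_q(X)-Z\|_z\le18\alpha^2$.*

*Proof* Assume $z=e$. Let $w$ be the NT point of $X=(a,b)$, and put $v=P(w^{-1/2})a=P(w^{1/2})b$. Define $W=(w,w^{-1})$, $V=(v,v)$ and $Y=P(X^{1/2})\sigma X$. The NT point of $(b,a)$ is $w^{-1}$, so Lemma 1 gives $W=P(X^{1/2})Y^{-1/2}$. Also $V=P(W^{1/2})\sigma X$. Therefore

$$\begin{aligned}Y&=X+P(X^{1/2})(\sigma X-E),\\ W&=X+P(X^{1/2})(Y^{-1/2}-E),\\ V&=W+P(W^{1/2})(\sigma X-E).\end{aligned}$$

Successive applications of (15) give

$$d(Y)\le2.03\alpha,\qquad d(W)\le2.1\alpha<\tfrac1{20},\qquad\|P(W^{\pm1/2})-I\|\le0.052,\qquad d(V)\le3.16\alpha .$$

Applying $P(w^{-1/2})$ to the second equation of (6), we obtain

$$P(w^{-1/2})a^++P(w^{1/2})b^+=v+v^{-1}.$$

For the error $A=S_q(X)-E$, this reads

$$(I+\sigma)P(W^{-1/2})A=(V+V^{-1}-2E)-(W+W^{-1}-2E).$$

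By (16), the right-hand side has $|\cdot|$-norm at most $(10.75+4.63)\alpha^2\le15.4\alpha^2$.

Both $S_q(X)$ and $E$ satisfy the first equation of (6), so Lemma 6 applies to $A$ with $f=0$. Hence

$$|A|\le|(I+\sigma)A|\le15.4\alpha^2+0.104|A|,$$

which gives $|A|\le18\alpha^2$. □

### 4.3 The effect of a barrier update

An update moves the center and also changes the norm. The next lemma controls both effects. Its two parts are modelled on the fixed-point argument for quadratic backward equations in [18] and on the stability of BMO norms under a change of measure [11]. We use no result from those works.

**Lemma 8** *Let $\Lambda$ be admissible for $q$, and let $\pm(q^+-q)\preceq\eta q$ with $\Lambda\eta\le0.0051$. Let $z^+$ solve (4) for $q^+$, and put $Z^+=(z^+,(z^+)^{-1})$. Then*

$$\Lambda\|Z^+-Z\|_z\le0.0052,\qquad\|X\|_{z^+}\le1.05\|X\|_z\quad\text{for all }X.$$

*Proof* Assume $z=e$ and put $\beta=0.0052$. For any pair $A$, the two components of $A\circ\sigma A$ are equal. By Lemma 6, there is a unique pair $\Psi(A)=(a,b)$ with

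$$\Psi(A)+\sigma\Psi(A)=-A\circ\sigma A,\qquad b-\mathcal Ha=q^+-q .$$

We have $\pm(q^+-q,q^+-q)\preceq\eta DE$. So for $|A|\le\beta$, Lemma 6 gives $|\Psi(A)|\le\beta^2+\Lambda\eta\le\beta$. By Brouwer's theorem, $\Psi$ has a fixed point $A$ with $|A|\le\beta$.

The pair $E+A$ is interior and satisfies $(E+A)\circ\sigma(E+A)=E$. The second component of $D(E+A)$ is $q^+$. By the uniqueness in Lemma 3, $E+A=Z^+$. This proves the first bound.

Write $D^+=D_{z^+}$. The second components of $D^+X$ and $DX$ agree. For $X=(a,b)$, the first component of $D^+X$ is

$$P(z^+)\big(P(z^+)^{-1}a-\mathcal HP(z^+)b\big),$$

which is the first component of $P(Z^+)DP(\sigma Z^+)X$. Applying (14) in both norms, we get

$$\|D^+X-DX\|_*\le\big((1+2\beta+3\beta^2)^2-1\big)\|X\|_T\le0.0211\|X\|_T. \tag{17}$$

Given $X$, choose $h\succeq\pm D^+X$ with $\|h\|_*=\|D^+X\|_*$, and put $U=(D^+)^{-1}h$. Then $\pm D^+X\preceq D^+U$. Using (17) for $U$ and for $X$, we obtain

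$$\|U\|_\infty\le\|U\|_T\le\frac{\|h\|_*}{0.9789}\le\frac{1.0211}{0.9789}\|X\|_T.$$

Finally, $E\preceq Z^+/(1-\beta)$, so $U\preceq1.05\|X\|_TZ^+$. □

### 4.4 The choice of θ and τ

**Lemma 9** *Let $\Lambda$ be admissible for $q_\nu$ and $q_{\nu^+}$, and let $0<\theta\le\tau:=1/(100\Lambda)$. If $s=\mathcal Hx+c_\nu$ and $\delta(x,s;\nu)\le\tau$, then the full step is well defined and $\delta(x^+,s^+;\nu^+)\le\tau$.*

*Proof* Put $\lambda=(1-\theta)^{-1/2}$. Since $\theta\le1/400$, we have $\lambda-1\le0.51\theta$. Since $c,g\in\mathcal K$, we have $(1-\theta)c_\nu\preceq c_{\nu^+}\preceq c_\nu$, that is,

$$\lambda^{-1}q_\nu\preceq q_{\nu^+}\preceq\lambda q_\nu .$$

So Lemma 8 applies with $\eta=\lambda-1$.

Let $X=(x,s)/\sqrt\mu$. By (9) and $c_\nu\succ0$, the pair $\lambda X$ is strict. From

$$\lambda X-Z_{\nu^+}=\lambda(X-Z_\nu)+(\lambda-1)Z_\nu+(Z_\nu-Z_{\nu^+})$$

and $\|Z_\nu\|_{z_\nu}=1$, we obtain

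$$\Lambda\|\lambda X-Z_{\nu^+}\|_{z_{\nu^+}}\le1.05\,(0.0101+0.0051+0.0052)<\frac1{45}.$$

By (7) and Lemma 7, $\Lambda\,\delta(x^+,s^+;\nu^+)\le18/45^2<1/100$. □

### 4.5 Iteration bounds

**Theorem 1** *Assume (1) and (3), and let $0<\nu_*<1$. Put*

$$p=\min\{r_0,\lceil\log_4(2/\nu_*)\rceil\},\qquad\tau=\begin{cases}1/400,&r_0=1,\\ 1/(25000p^2),&r_0\ge2.\end{cases}$$

*For every $\theta\in(0,\tau]$, the algorithm in Fig. 1 is well defined. All its iterates are interior and satisfy*

$$\delta(x,s;\nu)\le\tau,\qquad\langle x,s\rangle/r\le2\nu\mu^0,\qquad\|s-\mathcal Hx-c\|_\infty\le\nu\rho_d .$$

*It stops after at most $\lceil\theta^{-1}\log(1/\nu_*)\rceil$ iterations.*

*Proof* Every value of $\nu$ that occurs is at least $\nu_*/2$. If $p<r_0$, then Lemma 3 gives

$$z_\nu^{-1}\preceq(5/\nu_*)q_\nu\preceq4^{p+1}q_\nu.$$

So in all cases $\Lambda=1/(100\tau)$ is admissible throughout the run. The proximity is zero at the start, and Lemma 9 keeps it at most $\tau$. By (9), the iterates are interior and $\langle x,s\rangle\le(1+\tau)^2r\mu$. The residual is $\nu g$, and $\nu=(1-\theta)^k$ after $k$ iterations. □

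We now describe what the algorithm computes when $c=0$. Let $\operatorname{Tr}$ be a combination of the traces of the simple ideals with positive weights, normalized by $\operatorname{Tr}e=1$. Suppose that $\mathcal H$ is self-adjoint for the inner product $\operatorname{Tr}(a\circ b)$. A *scaling* of $\mathcal H$ is a point $y\succ0$ such that $P(y^{1/2})\mathcal HP(y^{1/2})$ fixes $e$, or equivalently $\mathcal Hy=y^{-1}$. Put

$$F(y)=\tfrac12\operatorname{Tr}(y\circ\mathcal Hy)-\operatorname{Tr}\log y\qquad(y\succ0),$$

and let $\|a\|_1=\operatorname{Tr}\big((a^2)^{1/2}\big)$.

**Corollary 1** *Let $\mathcal H$ be cone-preserving and self-adjoint as above, with $\mathcal He\preceq e$. Let $0<\epsilon<1$ and $\kappa\ge1$. Suppose that some $y\succ0$ satisfies $\operatorname{Tr}y\le\kappa$ and $F(y)\le\inf F+\epsilon$; the second condition holds for every scaling. Put $M=\log(2\kappa/\epsilon)$. Then $O(M\min\{r_0,M\}^2)$ full NT steps produce $\tilde x\succ0$ with*

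$$\|P(\tilde x^{1/2})\mathcal H\tilde x-e\|_1\le3\epsilon .$$

*The implied constant is absolute.*

*Proof* We first show that any solution $z\succ0$ of (4) with $q\succeq0$ minimizes $F(x)+\operatorname{Tr}(q\circ x)$. The change of variables in Section 3.3 alters this function by a constant, so assume $z=e$. For $x=\sum\lambda_if_i$, put $h_{ij}=\operatorname{Tr}(f_i\circ\mathcal Hf_j)$ and $q_i=\operatorname{Tr}(f_i\circ q)$. These numbers are nonnegative, $h_{ij}=h_{ji}$, and $\sum_jh_{ij}+q_i=\operatorname{Tr}f_i$. The inequality $t\ge1+\log t$ gives

$$\tfrac12\sum_{i,j}h_{ij}\lambda_i\lambda_j+\sum_iq_i\lambda_i\ge F(e)+\operatorname{Tr}q+\operatorname{Tr}\log x,$$

as required. The case $q=0$ shows that scalings minimize $F$.

Run the algorithm with $c=0$, $\rho_p=1$, $\rho_d=2$, $\nu_*=\epsilon^2/(2\kappa^2)$ and $\theta=\tau$. Then take further steps with $\theta=0$. By Lemma 7, $O(1+\log\log(3/\epsilon))$ of them give $\delta\le\epsilon/7$. Put $\tilde x=x/\sqrt\mu$.

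At the final value of $\nu$, write $z=z_\nu$ and $q=q_\nu$. Then $q\preceq\sqrt{2\nu}\,e\preceq(\epsilon/\kappa)e$, and the minimizing property gives

$$\operatorname{Tr}(q\circ z)\le F(y)-F(z)+\operatorname{Tr}(q\circ y)\le2\epsilon .$$

Let $u=P(\tilde x^{1/2})\mathcal H\tilde x$. By (9) and (4),

$$\mathcal H\tilde x\preceq(1+\delta)z^{-1}\preceq(1+\delta)^2\tilde x^{-1},$$

so $u\preceq(1+\delta)^2e$. Moreover,

$$\operatorname{Tr}u\ge(1-\delta)^2\big(1-\operatorname{Tr}(q\circ z)\big)\ge1-2\delta-2\epsilon.$$

Therefore $\|u-e\|_1\le2(2\delta+\delta^2)+2\delta+2\epsilon\le3\epsilon$. □

For a nonnegative matrix $N$ with prescribed positive row and column sums, collect the sums in a vector $\pi$ of total mass one. Take $\mathcal H$ proportional to $\operatorname{diag}(\pi)^{-1}\left(\begin{smallmatrix}0&N\\N^T&0\end{smallmatrix}\right)$, and use $\pi$ as the weights of $\operatorname{Tr}$. Corollary 1 then requires $O(\log(2\kappa/\epsilon))$ linear systems.

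For operator scaling of a positive map $\mathcal N$ on Hermitian matrices, take $\mathcal H(a,b)$ proportional to $(\mathcal Nb,\mathcal N^*a)$. The count is $O(\log^3(2\kappa/\epsilon))$ for every matrix size, and complete positivity is not needed. In both cases $\kappa$ depends on the instance and can be exponentially large.

## 5 Examples

### 5.1 The hypotheses of Theorem 1

**Proposition 2** *Theorem 1 fails, even on orthants and for positive semidefinite $\mathcal H$, after any one of the following changes:*

(a) *the condition $\mathcal H(\mathcal K)\subseteq\mathcal K$ is dropped;*

(b) *one equality constraint is added and treated as in [13];*

(c) *the condition $c\in\mathcal K$ is dropped.*

*In each case there are instances of arbitrarily large rank satisfying (3) on which the first full step is interior only if $\theta=O(r^{-1/2})$.*

*Proof* Take $\rho_p=\rho_d=1$, and let $\mathbf 1,\mathbf 0\in\mathbb R^n$ be the vectors of ones and zeros. By (5), the first step solves $(I+\mathcal H)\Delta x=-\theta(\mathcal He+c)$.

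(a) In $\mathbb R^{2n+2}$, put $h=(0,0,\frac12\mathbf 1,\mathbf 0)$ and $u=(1,-1,n^{-1/2}\mathbf 1,-n^{-1/2}\mathbf 1)$. Let $\mathcal H=\operatorname{diag}(h)+uu^T$ and $c=0$. Then $\mathcal He=h$, so (3) holds. For $B=I+\operatorname{diag}(h)$, we have $u^TB^{-1}h=\sqrt n/3$ and $u^TB^{-1}u=11/3$. The Sherman–Morrison formula gives $\Delta x_2=-\theta\sqrt n/14$.

(b) With the same $h$ and $u$, take $\mathcal H=\operatorname{diag}(h)$, $c=0$ and the constraint $u^Tx=0$. The step solves $B\Delta x-u\Delta y=-\theta h$ and $u^T\Delta x=0$. Hence $\Delta x_2=-\theta\sqrt n/11$.

(c) In $\mathbb R^{n+1}$, take $u=(1,n^{-1/2}\mathbf 1)$, $\mathcal H=uu^T$ and $c=-\mathcal He-(0,\frac12\mathbf 1)$. Then (3) holds and $(I+\mathcal H)^{-1}=I-uu^T/3$. Hence $\Delta x_1=-\theta\sqrt n/6$. □

### 5.2 The constant in Proposition 1

**Proposition 3** *If the first inequality of (12) holds for every substochastic map on the real symmetric $n\times n$ matrices, then $\Lambda\ge n^2/2$.*

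*Proof* Let $\Sigma=\operatorname{diag}(t_1,\dots,t_n)$ with distinct $t_i\in(0,1)$. The Cauchy matrix $C=(1/(t_i+t_j))$ is positive definite and satisfies $C\Sigma+\Sigma C=\mathbf 1\mathbf 1^T$. Put

$$G=\Sigma^{1/2}C\Sigma^{-1/2},\qquad\mathcal Ly=Gy+yG^T,\qquad u=\Sigma^2.$$

The map $\mathcal L$ is invertible because $G$ has positive eigenvalues. Direct calculation gives

$$k:=\mathcal Le=\Sigma^{-1/2}\mathbf 1\mathbf 1^T\Sigma^{-1/2},\qquad h:=\mathcal Lu=\Sigma^{1/2}\mathbf 1\mathbf 1^T\Sigma^{1/2},\qquad2u\circ h=\mathcal L(u^2)+uku .$$

Let $\eta$ be an eigenvector of $C$ for its least eigenvalue $\gamma$, and put $\xi=\Sigma^{-1/2}\eta$. Then $G^T\xi=\gamma\xi$, so $\xi^T(\mathcal Ly)\xi=2\gamma\,\xi^Ty\xi$ for all $y$. In particular, $(\mathbf 1^T\eta)^2=2\gamma\,\xi^Tu\xi$.

We also have $(C+\gamma I)\Sigma\eta=(\mathbf 1^T\eta)\mathbf 1$ and

$$\mathbf 1^T(C+\gamma I)^{-1}\mathbf 1\ge\tfrac12\mathbf 1^TC^{-1}\mathbf 1=\operatorname{tr}\Sigma .$$

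Hence $|\mathbf 1^T\Sigma\eta|\ge(\operatorname{tr}\Sigma)\,|\mathbf 1^T\eta|$, and

$$2\,\xi^T\mathcal L^{-1}(u\circ h)\,\xi\ge\frac{\xi^Tuku\,\xi}{2\gamma}=\frac{(\mathbf 1^T\Sigma\eta)^2}{2\gamma}\ge(\operatorname{tr}\Sigma)^2\,\xi^Tu\xi. \tag{18}$$

For $\epsilon>0$, let $T=((1+\epsilon^2)I+\epsilon\mathcal L)^{-1}$. Explicitly,

$$Ty=\int_0^\infty\exp(-(1+\epsilon^2)t)\,\exp(-\epsilon tG)\,y\,\exp(-\epsilon tG^T)\,dt.$$

This map preserves the cone and its interior, and $D=\epsilon T(\mathcal L+\epsilon I)$. So $De\succ0$ and $Du\succ0$. Thus $T$ is substochastic and $\|u\|_T\le1$.

As $\epsilon\to0$, we have $\epsilon D^{-1}\to\mathcal L^{-1}$, and hence $\epsilon\|h\|_*\to\|u\|_\infty\le1$. Also $\|u\circ h\|_*\ge\|D^{-1}(u\circ h)\|_\infty$. By (12) and (18),

$$\Lambda\ge\|\mathcal L^{-1}(u\circ h)\|_\infty\ge\tfrac12(\operatorname{tr}\Sigma)^2\min_it_i^2 .$$

Letting all $t_i$ tend to one proves the claim. □

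## 6 Conclusions

For problems without equality constraints, condition (1) can replace convexity in the infeasible full-NT step algorithm started as in (3). The barrier update may then be a constant whenever the irreducible factors of the cone have bounded rank. On an arbitrary symmetric cone, it may be chosen from the target accuracy alone. The constants have not been optimized.

Proposition 3 shows that the order $r_0^2$ in the product inequality is exact, but it is not a lower bound for the algorithm. We have not determined whether a single constant $\theta$ works under (1) and (3) for all symmetric cones and all accuracies.
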